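\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\st}{\operatorname{st}}

\title{Convex homomorphisms of neural rings and their code maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curto and Youngs decomposed the code maps of neural ring homomorphisms into five elementary maps, and deduced that they carry convex codes onto convex codes. Later work extended both results to monomial homomorphisms. Here we extend them to a strictly larger class, the {\it convex homomorphisms}, whose code maps are the compositions of seven types of elementary map. We also prove a converse: a code map belongs to this class if and only if it preserves convexity on all subcodes when two extra neurons are carried along unchanged. Such maps never raise the embedding dimension, and open and closed sets give the same class. The seventh map adds a union of neurons. We show that the number of neurons in this union cannot be bounded, and that recognizing convex homomorphisms is coNP-complete. As an application, we map the code of a planar good cover onto a non-convex code on three neurons that has no good cover, which no monomial map can do.
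\end{abstract}

\tableofcontents

\section{Introduction}

Many neurons fire when a stimulus lies in a particular region, the neuron's {\it receptive field}. A population of $n$ such neurons produces a set of firing patterns $\C\subseteq\{0,1\}^n$, called a {\it neural code}. The code is {\it convex} if it can be produced by convex open fields in some $\R^d$, and the least such $d$ is its embedding dimension $d(\C)$. Convexity is hard to decide, so it is useful to have maps between codes that transfer it from one code to another.

Such maps can be described through the neural ring $R_\C$, which has one variable for each neuron \cite{neuralring}. Curto and Youngs \cite{CY} defined {\it neural ring homomorphisms}, which send each variable to a variable or a constant. Their main theorem \cite[Theorem 3.4]{CY} identifies the corresponding code maps as the compositions of five elementary maps. They deduced that the surjective ones preserve convexity and do not raise the dimension, for codes containing the all-zeros word \cite[Theorem 4.3]{CY}. Jeffs \cite{Jeffs} proved the convexity statement for the larger class of {\it morphisms}, whose ring homomorphisms send each variable to a monomial or to $0$. Christensen and Kulosman \cite[Theorem 3.12]{CK} extended the decomposition to morphisms by adding one elementary map. To our knowledge, morphisms are the largest class for which these theorems are known, and they remain the setting of recent work \cite{JT,GKS}.

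Geometrically, there are two ways in which a new convex field has been built from old ones.
\begin{enumerate}
\item {\bf Intersection:} This always preserves convexity, and it is the operation behind morphisms.
\item {\bf Union:} This usually destroys convexity, but the code can force a particular union to be convex. Chan, Johnston, Lent, Ruys de Perez and Shiu \cite{rigid} call such unions of closed fields {\it rigid structures}, and give a sufficient condition for them. Jeffs, Lienkaemper and Youngs \cite[Proposition 3.5]{JLY} merge two open fields in order to compare the members of a family of minimally non-convex codes, which morphisms cannot compare.
\end{enumerate}

\noindent{\bf Questions.} Which ring homomorphisms account for these unions? Which elementary maps generate their code maps? Are there still other code maps that preserve convexity?\\

The last question needs care, since the image of a single code can be convex by accident. The maps of \cite{CY} and \cite{Jeffs} have a stronger property. They still preserve convexity when they are restricted to a subcode, and when they act on part of a population while the other neurons, which we call {\it spectators}, are left alone. We determine all code maps with this property.

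Using the feasible walks of \cite{JLY}, we define {\it convex homomorphisms} by a finite combinatorial condition on the images of the variables. We have two main results. Theorem~\ref{thm:main} decomposes their code maps into seven types of elementary map and identifies the isomorphisms. Theorem~\ref{thm:convexity} shows that these maps never raise the embedding dimension, while every other code map, with two spectators, sends some one-dimensional code onto a non-convex code. Thus the sequence of generalizations that began in \cite{CY} ends here, among classes that allow subcodes and spectators. The last step is a large one. For a code on $n$ neurons, a variable has at most $n+2$ possible images in \cite{CY} and at most $2^n+1$ in \cite{Jeffs}. For convex homomorphisms the maximum is $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ (Proposition~\ref{prop:count}).

Section~\ref{sec:walks} recalls neural rings and feasible walks. Section~\ref{sec:homs} defines convex homomorphisms and proves Theorem~\ref{thm:main}. Section~\ref{sec:convexity} proves Theorem~\ref{thm:convexity} and applies it to a good cover code. In Section~\ref{sec:seventh} we show that the seventh map cannot be replaced by maps that read boundedly many neurons, and that deciding when it applies is coNP-complete.

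\section{Neural rings and feasible walks}\label{sec:walks}

A {\it code} on $n$ neurons is a nonempty set $\C\subseteq\{0,1\}^n$. We identify a word with its set of active neurons, a subset of $[n]=\{1,\dots,n\}$, so the all-zeros word is $\emptyset$. Two words are {\it comparable} if one contains the other.

The {\it neural ring} $R_\C$ is the ring of functions $\C\to\F_2$. It is generated by the variables $y_i(c)=c_i$. For a second code $\D\subseteq\{0,1\}^m$ we call the variables $x_1,\dots,x_m$. A {\it code map} is any function $q:\C\to\D$. Sending $q$ to its pullback $f\mapsto f\circ q$ is a bijection from code maps to unital ring homomorphisms $\phi:R_\D\to R_\C$, under which bijections correspond to ring isomorphisms \cite[Section 2]{CY}. We write $q_\phi$ for the code map of $\phi$, so that $q_\phi(c)_j=\phi(x_j)(c)$.

A {\it monomial} is an element $y_\sigma=\prod_{i\in\sigma}y_i$, including $y_\emptyset=1$. The map $q_\phi$ is a {\it morphism} if every $\phi(x_j)$ is a monomial or $0$. We write $f\vee g=f+g+fg$ for the Boolean ``or.'' An element $f\in R_\C$ is {\it monotone} if $f(a)=1$ and $a\subseteq b\in\C$ imply $f(b)=1$.

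An {\it arrangement} is a list $\U=(U_1,\dots,U_n)$ of subsets of $\R^d$, where $d\ge1$. The word of a point $p$ is $c_\U(p)=\{i\mid p\in U_i\}$, and the code of $\U$ is $\{c_\U(p)\mid p\in\R^d\}$. The next definition is from \cite[Definition 2.4]{JLY}, except that we allow consecutive terms to be equal.

\begin{definition}
A {\it feasible walk} in $\C$ is a sequence of codewords $c^1,\dots,c^r$ such that consecutive terms are comparable and, for every neuron $i$, the set of times $\{t\mid i\in c^t\}$ is an interval (possibly empty).
\end{definition}

Feasible walks describe exactly what can be seen along a line. Part (a) below is \cite[Lemma 2.6]{JLY}, and part (b) is close to the description of one-dimensional codes in \cite{RZ}. We include the short proofs.

\begin{lemma}\label{lem:line}
\begin{enumerate}[(a)]
\item Let $\U$ consist of convex sets that are all open or all closed. Then the words met in order along any line segment form a feasible walk.
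\item The set of terms of a feasible walk is the code of an arrangement of open intervals in $\R$, and also of an arrangement of closed intervals. Intervals may be empty or unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $U_i$ meets the segment in an interval. The endpoints of these intervals cut the segment into finitely many points and open pieces, and the word is constant on each piece. The word at a cut point is contained in the words of the adjacent pieces if the sets are open, and contains them if the sets are closed.

(b) Let the walk have $r$ terms. If neuron $i$ is never active, put $U_i=\emptyset$. If it is active at times $s,\dots,t$, let $U_i$ be the interval from $s-1$ to $t$, extended to $-\infty$ if $s=1$ and to $+\infty$ if $t=r$. The components of $\R\setminus\{1,\dots,r-1\}$ then have the words $c^1,\dots,c^r$. The word at $t\in[r-1]$ is $c^t\cap c^{t+1}$ for open intervals and $c^t\cup c^{t+1}$ for closed intervals. In both cases it equals $c^t$ or $c^{t+1}$.
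\end{proof}

\section{Convex homomorphisms}\label{sec:homs}

Along a feasible walk, a neuron that has stopped firing never starts again. We allow a variable to be sent to any ring element that behaves in the same way.

\begin{definition}
An element $f\in R_\C$ is {\it convex} if $\{t\mid f(c^t)=1\}$ is an interval for every feasible walk $c^1,\dots,c^r$ in $\C$. A ring homomorphism $\phi:R_\D\to R_\C$ is a {\it convex homomorphism} if $\phi(x_j)$ is convex for all $j\in[m]$. In that case we call $q_\phi$ a {\it convex map}. If $\phi$ is bijective and both $\phi$ and $\phi^{-1}$ are convex, we call $\phi$ and $q_\phi$ {\it convex isomorphisms}.

A set of neurons $\rho\subseteq[n]$ is {\it mergeable} in $\C$ if $\bigvee_{i\in\rho}y_i$ is convex. Equivalently, whenever the first and last terms of a feasible walk meet $\rho$, all of its terms do.
\end{definition}

Constants, variables, and products of convex elements are convex. Hence every morphism is a convex map. The converse fails.

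\begin{example}\label{ex:convex}
In each of the following codes, let $f=y_1\vee y_2$.
\begin{enumerate}
\item In $\{000,110,101,011,111\}$, the element $f$ vanishes only at $000$. Any two nonzero words share a neuron, so no feasible walk between them visits $000$. Thus $f$ is convex. It is not a monomial.
\item In $\{100,110,010,011,001\}$, the element $f$ vanishes only at $001$. A walk can enter and leave this word only through $011$, and doing both would turn neuron 2 off and on again. Again $f$ is convex and is not a monomial.
\item If $000$ is added to the second code, the feasible walk $100,000,010$ shows that $f$ is no longer convex. Convexity of an element depends on the code, and not only on a polynomial that represents it.
\end{enumerate}
\end{example}

\begin{lemma}\label{lem:compose}
Convex elements are monotone. A code map is convex if and only if it sends feasible walks to feasible walks. Consequently, compositions of convex maps are convex, and convex homomorphisms send convex elements to convex elements.
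\end{lemma}

\begin{proof}
If $a\subseteq b$, then $a,b,a$ is a feasible walk, which gives the first claim. A convex map therefore preserves containment, so it keeps consecutive terms of a walk comparable. The interval condition for the image of every feasible walk is the definition of a convex map. The last sentence follows at once.
\end{proof}

For $f\in R_\C$, let $e_f$ be the bijection $c\mapsto(c,f(c))$ from $\C$ onto its image. We say that $e_f$ {\it adds the neuron $f$}, and that its inverse {\it deletes} that neuron. In the following theorem, maps (1)--(5) are those of \cite{CY}, and (6) is the two-neuron case of the map introduced in \cite{CK}.

\begin{theorem}\label{thm:main}
A ring homomorphism $\phi:R_\D\to R_\C$ is convex if and only if $q_\phi$ is a composition of maps of the following types:
\begin{enumerate}
\item Permuting the neurons
\item Adding or deleting a constant neuron $0$ or $1$
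\item Adding or deleting a duplicate $y_i$
\item Projecting a code onto its image by forgetting one neuron
\item Including a code in a larger code on the same neurons
\item Adding or deleting a product $y_iy_j$
\item Adding or deleting a union $\bigvee_{i\in\rho}y_i$, where $\rho$ is mergeable in the code without that neuron
\end{enumerate}
Moreover, $\phi$ is a convex isomorphism if and only if $q_\phi$ is a composition of maps of types (1)--(3), (6) and (7).
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We first show that the definition can be tested on finitely many walks; this will be used throughout the later sections. A {\it fence} is a sequence of distinct codewords $c^1,\dots,c^r$ in which $c^s$ and $c^t$ are comparable exactly when $|s-t|\le1$.

\begin{lemma}\label{lem:fence}
If $f\in R_\C$ is monotone but not convex, then there is a feasible fence $c^1,\dots,c^r$ with $r\ge3$ on which $f$ takes the values $1,0,\dots,0,1$. Any such fence has $c^2\subsetneq c^1$ and $c^{r-1}\subsetneq c^r$.
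\end{lemma}

\begin{proof}
A feasible walk that violates convexity has a consecutive portion with values $1,0,\dots,0,1$, including at least one zero. Choose a shortest feasible walk with this pattern. Its ends are incomparable: otherwise the smaller end equals $c^1\cap c^r$, which is contained in $c^2$ by feasibility, and monotonicity gives $f(c^2)=1$.

Suppose that $c^s$ and $c^t$ are comparable, where $t\ge s+2$ and $(s,t)\ne(1,r)$. Removing the terms strictly between them leaves a shorter feasible walk with the same pattern, which is impossible. So only consecutive terms are comparable. Since $r\ge3$, this also forces the terms to be distinct. The last claim follows from monotonicity.
\end{proof}

Call the types (1)--(3), (6) and (7) {\it reversible}. The inverse of a reversible map is reversible.

\begin{lemma}\label{lem:add}
If $f\in R_\C$ is convex, then $e_f$ is a convex isomorphism and is a composition of reversible maps.
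\end{lemma}

\begin{proof}
The coordinates of $e_f$ are $y_1,\dots,y_n,f$, and the coordinates of its inverse are variables. So both maps are convex.

If $f=0$, then $e_f$ has type (2). Otherwise let $S=f^{-1}(1)$. By monotonicity,
\begin{equation}\label{eq:union}
f=\bigvee_{\sigma\in S}y_\sigma .
\end{equation}
For each $\sigma\in S$, add a constant neuron $1$ and multiply it by the variables $y_i$, $i\in\sigma$, one at a time, adding each partial product as a neuron. These maps of types (2) and (6) lead to a code $\C'$ that has an auxiliary neuron equal to $y_\sigma$ for each $\sigma\in S$. Let $\rho$ consist of one such neuron for each $\sigma$.

By \eqref{eq:union}, the union of the neurons in $\rho$ is the pullback of $f$ along the projection $\C'\to\C$. It is convex by Lemma~\ref{lem:compose}. Hence $\rho$ is mergeable in $\C'$, and a map of type (7) adds $f$. Now delete the auxiliary neurons in the reverse of the order in which they were added, first permuting each to the last position. At the time of its deletion, each is a constant or a product of two neurons that are still present. The composition of all these maps is $e_f$.
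\end{proof}

With this lemma in place, we can follow the scheme of \cite{CY}, which passes through the graph of the map.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Maps of types (1), (4) and (5) have variables as coordinates, so they are convex. Permutations are convex isomorphisms, and by Lemma~\ref{lem:add} so are the other reversible maps. Lemma~\ref{lem:compose} now gives both ``if'' statements.

Conversely, let $q=q_\phi$ be convex. Add the neurons $\phi(x_1),\dots,\phi(x_m)$ to $\C$ in turn. Each is convex on the code built so far, being the pullback of a convex element along a projection. By Lemma~\ref{lem:add}, the resulting map
$$\gamma_q:\C\to\Gamma_q=\{(c,q(c))\mid c\in\C\}$$
is a composition of reversible maps. Forgetting the first $n$ neurons takes $\Gamma_q$ onto $q(\C)$, and we finish by including $q(\C)$ in $\D$.

If $q$ is a convex isomorphism, then $\gamma_{q^{-1}}:\D\to\Gamma_{q^{-1}}$ is also a composition of reversible maps. Exchanging the two blocks of neurons is a permutation $\pi:\Gamma_q\to\Gamma_{q^{-1}}$, and $q=(\gamma_{q^{-1}})^{-1}\circ\pi\circ\gamma_q$.
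\end{proof}

\section{Convex homomorphisms and convexity}\label{sec:convexity}

We now show that the seven elementary maps preserve convexity, and that the list cannot be enlarged without losing this property on some subcode with spectators.

\begin{definition}
A code $\C$ is {\it convex} if it is the code of an arrangement of convex open sets in some $\R^d$. The least such $d\ge1$ is $d(\C)$, and $d(\C)=\infty$ if there is none.

Let $q:\C\to\D$ be a code map. If the code of an arrangement $\U$ in $\R^d$ is contained in $\C$, we define the arrangement $q(\U)=(V_1,\dots,V_m)$ by
$$V_j=\{p\in\R^d\mid j\in q(c_\U(p))\}.$$
For $k\ge0$, the {\it extension of $q$ by $k$ spectators} is
$$q_k:\C\times\{0,1\}^k\to\D\times\{0,1\}^k,\qquad q_k(c,v)=(q(c),v).$$
Finally, $q$ is an {\it order embedding} if $a\subseteq b\iff q(a)\subseteq q(b)$ for all $a,b\in\C$.
\end{definition}

The use of spectators is analogous to the passage from positive to completely positive maps in operator theory.

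\begin{theorem}\label{thm:convexity}
For a code map $q:\C\to\D$, the following are equivalent.
\begin{enumerate}[(a)]
\item $q$ is a convex map.
\item If $\U$ is an arrangement of convex open sets whose code is contained in $\C$, then $q(\U)$ is an arrangement of convex open sets.
\item $d(q_k(\E))\le d(\E)$ for every $k\ge0$ and every code $\E\subseteq\C\times\{0,1\}^k$.
\item $q_2(\E)$ is convex for every code $\E\subseteq\C\times\{0,1\}^2$ with $d(\E)=1$.
\end{enumerate}
If $q$ is an order embedding, these are also equivalent to:
\begin{enumerate}
\item[(e)] $q(\E)$ is convex for every code $\E\subseteq\C$ with $d(\E)=1$.
\end{enumerate}
The theorem remains true when closed sets replace open sets in (b) and in the definitions of convex codes and of $d$.
\end{theorem}

In particular, $d(\D)\le d(\C)$ whenever there is a surjective convex map $\C\to\D$. Since (a) does not mention open or closed sets, both settings lead to the same maps, although neither of the two classes of codes contains the other \cite{LSW,Cruz}.

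\begin{corollary}\label{cor:largest}
Consider classes of code maps with the following two properties.
\begin{enumerate}[(i)]
\item If $q:\C\to\D$ is in the class, then so is $q_2:\E\to q_2(\E)$ for every code $\E\subseteq\C\times\{0,1\}^2$.
\item Every surjective member with a convex domain has a convex codomain.
\end{enumerate}
The convex maps form such a class, and this class contains every other one.
\end{corollary}

The containment order of a code does not determine whether it is convex \cite{Jeffs}. The next corollary shows that the order and the list of feasible fences together determine both convexity and embedding dimension.

\begin{corollary}\label{cor:iso}
For a bijective order embedding $q:\C\to\D$, the following are equivalent: (i) $q$ is a convex isomorphism; (ii) $d(q(\E))=d(\E)$ for every code $\E\subseteq\C$; (iii) a fence in $\C$ is feasible if and only if its image is feasible.
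\end{corollary}

We also obtain a converse to Jeffs's theorem for domains that are closed under intersection, such as $\{0,1\}^n$.

\begin{corollary}\label{cor:morphism}
If $\C$ is closed under intersection, then $q:\C\to\D$ satisfies conditions (a)--(d) of Theorem~\ref{thm:convexity} if and only if it is a morphism.
\end{corollary}

\begin{example}
One spectator would not suffice in (d). Let $q:\{0,1\}^2\to\{0,1\}$ be given by $y_1\vee y_2$. The walk $10,00,01$ shows that $q$ is not convex.

Now let $\E\subseteq\{0,1\}^3$ be the code of convex open sets $U_1,U_2,U_3\subseteq\R^d$. Then $q_1(\E)\neq\{10,01\}$, since otherwise $U_1\cup U_2$ and $U_3$ would disconnect $\R^d$. Every other code on two neurons is a chain, or is the set of terms of one of the feasible walks
$$10,00,01;\qquad 10,11,01;\qquad 00,10,11,01.$$
Hence $d(q_1(\E))=1$ by Lemma~\ref{lem:line}(b).
\end{example}

We turn to the proofs.

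\begin{proof}[Proof of Theorem \ref{thm:convexity}]
We treat open and closed sets together. Let $f_j=x_j\circ q\in R_\C$.

{\bf (a) implies (b).} Since $f_j$ is monotone, \eqref{eq:union} gives
$$V_j=\bigcup_{\sigma\in f_j^{-1}(1)}\ \bigcap_{i\in\sigma}U_i.$$
So $V_j$ is open if all $U_i$ are open, and closed if all $U_i$ are closed. Let $p,p'\in V_j$. By Lemma~\ref{lem:line}(a), the words along the segment from $p$ to $p'$ form a feasible walk in $\C$. The convex element $f_j$ equals $1$ at both ends of this walk, and hence on all of it. Thus the segment lies in $V_j$.

{\bf (b) implies (c).} We may assume $d(\E)<\infty$. Let $\E$ be the code of a convex arrangement $(U_1,\dots,U_n,W_1,\dots,W_k)$ in dimension $d(\E)$. The code of $\U=(U_1,\dots,U_n)$ is contained in $\C$. By (b), $q(\U)$ together with $W_1,\dots,W_k$ is a convex arrangement in the same space, and its code is $q_k(\E)$.

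Clearly (c) implies (d) and (e).

{\bf (d) implies (a).} Call a code {\it split} if some neuron lies in exactly two codewords and these two are incomparable. A feasible walk between the two could use no other word, so there is none. By Lemma~\ref{lem:line}(a), a split code is not convex, for open or for closed sets.

Suppose that some $f_j$ is not convex. By Lemma~\ref{lem:line}(b), it suffices to find a feasible walk in $\C\times\{0,1\}^2$ whose set of terms $\E$ has a split image.

If $f_j$ is not monotone, choose $a\subsetneq b$ in $\C$ with $f_j(a)=1$ and $f_j(b)=0$. The walk $(a,1,0),(b,1,1)$ is feasible. Both image words contain the first spectator. Only the first contains $j$, and only the second contains the second spectator. So $q_2(\E)$ is split.

If $f_j$ is monotone, take a fence $c^1,\dots,c^r$ from Lemma~\ref{lem:fence}. Since $c^2\subseteq c^1$ and $c^{r-1}\subseteq c^r$, the walk
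$$(c^1,1,0),\ (c^2,0,0),\ \dots,\ (c^{r-1},0,0),\ (c^r,0,1)$$
is feasible. The only image words containing $j$ are $(q(c^1),1,0)$ and $(q(c^r),0,1)$, which are incomparable. Again $q_2(\E)$ is split.

{\bf (e) implies (a) for an order embedding.} Here every $f_j$ is monotone. If some $f_j$ is not convex, let $\E=\{c^1,\dots,c^r\}$ be the set of terms of the fence above. Its ends are incomparable, and hence so are their images. These are the only words of $q(\E)$ containing $j$, so $q(\E)$ is split, while $d(\E)=1$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:largest}--\ref{cor:morphism}]
If $q$ is convex, then every coordinate of $q_2$ on $\E$ is a variable or the pullback of a convex element along the projection $\E\to\C$. So convex maps have property (i) of Corollary~\ref{cor:largest}, and they have property (ii) by (c). Every member of a class with both properties satisfies (d), and is therefore convex.

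In Corollary~\ref{cor:iso}, (i) and (ii) are equivalent by (c) and (e), applied to $q$ and $q^{-1}$. Lemma~\ref{lem:compose} shows that (i) implies (iii). The coordinates of $q$ and $q^{-1}$ are monotone, and both maps preserve fences, so Lemma~\ref{lem:fence} shows that (iii) implies (i).

For Corollary~\ref{cor:morphism}, let $f\in R_\C$ be convex and nonzero. The walk $a,a\cap b,b$ is feasible for all $a,b\in\C$. Hence $f^{-1}(1)$ is closed under intersection and has a least element $\sigma$. By monotonicity, $f=y_\sigma$. So every convex map on $\C$ is a morphism, and we have already seen the converse.
\end{proof}

\begin{remark}
Many authors require every code to contain the all-zeros word. If $\emptyset\in\C$, it suffices in (d) and (e) to test codes $\E$ that contain this word. Indeed, appending it to any of the walks in the proof keeps the walk feasible and the image split.
\end{remark}

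\begin{remark}
Condition (b) includes arrangements whose code is a proper subset of $\C$. Asking for it only when the code equals $\C$ is a weaker requirement, which every map satisfies when $\C$ is not convex. We do not classify maps with that weaker property. Rigid structures are defined in the weaker way \cite[Definition 4.1]{rigid}, so by (b) every nonempty mergeable set gives a rigid structure.
\end{remark}

\subsection{An application to good covers}

An arrangement of open sets is a {\it good cover} if every nonempty intersection of its members is contractible. The code $\{000,101,011\}$ is not the code of a good cover, because $U_3$ would be the disjoint union of $U_1$ and $U_2$. A morphism only forms intersections of fields, so it sends the code of a good cover onto the code of a good cover (see \cite{KLR}). Convex maps can reveal non-convexity that is hidden from morphisms in this way.

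\begin{proposition}\label{prop:good}
There is a good cover by 17 sets in $\R^2$ whose code $\G$ has a surjective convex map onto $\{000,101,011\}$. In particular, $\G$ is not convex, for open or for closed sets.
\end{proposition}

The construction is modeled on a drawing of Kyn\v{c}l, Pach, Radoi\v{c}i\'c and T\'oth \cite{KPRT}, in which every curve between two given regions meets one of six arcs twice.

\begin{proof}
{\bf The cover.} Take vertices $o$, $z_0,\dots,z_5$ and $w_0,w_2,w_4$, with indices modulo 6, and the triangles
$$z_iz_{i+1}z_{i+2}\ \ (\text{all } i),\qquad o\,z_iz_{i+2}\ \ (i\text{ even}),\qquad z_iz_{i+2}w_{i+1},\ \ z_iw_{i-1}w_{i+1}\ \ (i\text{ odd}).$$
These triangulate a closed disk, which we place in $\R^2$. Its center $o$ is surrounded by the three nested cycles $z_0z_2z_4$, $z_1z_3z_5$ and $w_0w_2w_4$, the last being the boundary.

Say that $z_i$ {\it owns} the edges $z_iz_{i-1}$ and $z_iz_{i-2}$, and every edge joining $z_i$ to $o$ or to a boundary vertex. Each edge other than the three boundary edges has exactly one owner. The only edges at $z_i$ that it does not own are two sides of the closed triangle $T_i=z_iz_{i+1}z_{i+2}$.

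Let $B$ be the open disk. For a face $\tau$, let $\st(\tau)$ be the part of its open star that lies in $B$; this is an open topological disk. Our 17 sets are $B$, the ten sets $\st(v)$ for the vertices $v$, and the six open sectors $G_i=\st(z_i)\setminus T_i$.

A nonempty intersection of these sets is $B$, or has the form $\st(\tau)\cap\bigcap_{i\in I}G_i$ for a face $\tau$ that contains $z_i$ for all $i\in I$. If $\tau$ is a vertex, this is $\st(\tau)$ or a sector. If $\tau$ is a triangle, it is the open triangle. Suppose $\tau$ is an edge and $i\in I$. Either $z_i$ owns $\tau$ and $\st(\tau)\subseteq G_i$, or $\tau$ is a side of $T_i$ and $\st(\tau)\cap G_i$ is the other open triangle at $\tau$. The intersection is then $\st(\tau)$ or an open triangle. So we have a good cover.

Points outside $B$ have the word $\emptyset$. For a point of $B$ in the relative interior of a face $F$, the word consists of the neuron $B$, the vertices of $F$, and those $G_i$ for which $z_i$ owns an edge of $F$.

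{\bf No feasible walk joins a word containing $o$ to a word containing $w_0$.} Such a walk would keep $B$ active. It would therefore give faces $F_1,\dots,F_r$, with consecutive faces comparable, $o\in F_1$ and $w_0\in F_r$. We show by induction on $t$ that $F_t$ contains no boundary vertex, and that for every $z_i\in F_t$ the neuron $G_i$ is active at some time $\le t$. This contradicts $w_0\in F_r$.

The claim holds for $t=1$, because every neighbor of $o$ owns its edge to $o$. The inductive step is immediate if $F_t\subseteq F_{t-1}$. Otherwise $F_{t-1}\subsetneq F_t$, and it suffices to show that every $v\in F_t\setminus F_{t-1}$ owns an edge of $F_t$. Suppose that $v$ does not, and let $u\in F_{t-1}$. Since $u$ is not a boundary vertex, the edge $uv$ has an owner, which must be $u$. So $u=z_i$ for some $i$, and $G_i$ is active at time $t$. By induction it was also active earlier, so by feasibility it is active at time $t-1$. Hence every vertex of $F_{t-1}$ owns an edge of $F_{t-1}$. This is impossible, because $F_{t-1}$ is a vertex or an edge, and so has more vertices than edges.

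{\bf The map.} If both ends of a feasible walk meet $\{o,w_0\}$, it follows that both contain $o$ or both contain $w_0$. Thus $\{o,w_0\}$ is mergeable, and the map with coordinates $(y_o,\,y_{w_0},\,y_o\vee y_{w_0})$ is convex. Its image is the split code $\{000,101,011\}$, so Theorem~\ref{thm:convexity} shows that $\G$ is not convex.
\end{proof}

\section{The seventh elementary map: a closer look}\label{sec:seventh}

Say that a code map has {\it arity at most $k$} if each of its output neurons is a function of at most $k$ input neurons. Maps of types (1)--(6) have arity at most 2 and are easy to recognize. Type (7) involves arbitrarily many neurons and a condition on all feasible walks. We show that these features belong to the class of convex maps, and not to our choice of generators.

Every code in the constructions below contains $\emptyset$ and $[n]$, and therefore has $d\le2$ \cite{MRC}. To recall why, inscribe a polygon in an open disk, label the caps that it cuts off so that every codeword is used, and let $U_i$ be the disk minus the closed caps whose labels omit $i$.

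\begin{theorem}\label{thm:arity}
For every $k\ge2$ there is a code $\M$ on $2k-1$ neurons, with $d(\M)\le2$, in which $[k]$ is mergeable, but the map that adds $y_1\vee\dots\vee y_k$ is not a composition of convex maps of arity at most $k-1$. Hence no family of maps of bounded arity generates exactly the convex maps.
\end{theorem}

\begin{theorem}\label{thm:hard}
Given a code $\C$ as a list of words and a code map on $\C$ as a table, it is coNP-complete to decide whether the map is convex. It is already coNP-complete to decide whether a given pair of neurons is mergeable in a code that contains $\emptyset$ and $[n]$.
\end{theorem}

\begin{proposition}\label{prop:count}
The maximum number of convex elements in $R_\C$, over all codes $\C$ on $n$ neurons, is $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ as $n\to\infty$.
\end{proposition}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:arity}]
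Let $\M^+=\{c\subseteq[2k-1]\mid |c|\ge k\}$ and $\M=\M^+\cup\{\emptyset\}$. Any two words of $\M^+$ intersect. Hence $g=y_1\vee\dots\vee y_k$ is the indicator function of $\M^+$, and no feasible walk between two words of $\M^+$ visits $\emptyset$. So $[k]$ is mergeable.

{\bf The only convex elements of $R_\M$ are $0$, the monomials, and $g$.} Let $f$ be convex and nonconstant, and put $S=f^{-1}(1)$. By monotonicity, $S\subseteq\M^+$. If $a,b\in S$ and $c\in\M^+$ satisfy $a\cap b\subseteq c$, then
$$a,\quad a\cup c,\quad c,\quad c\cup b,\quad b$$
is a feasible walk in $\M$. Indeed, a neuron of $c$ is active at the three middle times, and any other neuron is active only at the first two times, only at the last two, or never. Therefore $c\in S$.

For $\sigma\subseteq[2k-1]$ put $T(\sigma)=\{c\in\M^+\mid\sigma\subseteq c\}$. Every $\sigma\in S$ has $T(\sigma)\subseteq S$, so we can choose an inclusion-minimal $\sigma\subseteq[2k-1]$ with $T(\sigma)\subseteq S$. Suppose that some $b\in S$ omits a neuron $i\in\sigma$. For any $c\in T(\sigma\setminus\{i\})$, the word $a=c\cup\{i\}$ lies in $S$ and satisfies $a\cap b\subseteq c$. Thus $c\in S$, contrary to the minimality of $\sigma$. So $S=T(\sigma)$. This means that $f=y_\sigma$ if $\sigma\ne\emptyset$, and $f=g$ if $\sigma=\emptyset$.

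{\bf The element $g$ is not a function of $k-1$ monomials.} Given at most $k-1$ monomials, choose one neuron from each nonconstant one. The unchosen neurons form a word $c\in\M^+$. Each of the monomials takes the same value at $c$ as at $\emptyset$, but $g$ does not. In particular, $g$ is not itself a monomial.

Now consider convex maps $\M=\C_0\to\C_1\to\dots\to\C_N$ of arity at most $k-1$. We claim that every variable of $\C_s$ pulls back to a monomial or to $0$ in $R_\M$. This is clear for $s=0$. If it holds for $s-1$, then the pullback of a variable of $\C_s$ is a function of at most $k-1$ monomials, so it is not $g$. It is convex by Lemma~\ref{lem:compose}, so it is a monomial or $0$. Hence $g$ is not a coordinate of the composition.
\end{proof}

The next reduction adapts the classical one for paths that avoid forbidden pairs of vertices \cite{GMO}.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
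By Lemma~\ref{lem:fence}, a non-convex element is certified by a pair of words violating monotonicity or by a fence, which has at most $|\C|$ terms. So both problems are in coNP. The second is a special case of the first, and we reduce unsatisfiability of 3-CNF formulas to it.

Let a formula have clauses $K_1,\dots,K_h$, with $h\ge1$. An {\it occurrence} is a pair $(t,\ell)$ in which $\ell$ is a literal of $K_t$. Two occurrences {\it conflict} if they lie in different clauses and their literals are negations of each other. Take neurons $s,s',u,v_0,\dots,v_h$, a neuron $p_{t,\ell}$ for each occurrence, and a neuron for each conflicting pair. Let $\C$ consist of the all-zeros word, the all-ones word, and the words
$$a=\{u,v_0,s\},\qquad a'=\{u,v_h,s'\},\qquad b_t=\{u,v_t\}\quad(0\le t\le h),$$
$$e_{t,\ell}=\{u,v_{t-1},v_t,p_{t,\ell}\}\cup\{\text{conflicting pairs that contain }(t,\ell)\}.$$
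This code is constructed in polynomial time.

The monotone element $f=y_s\vee y_{s'}$ equals $1$ exactly at $a$, $a'$ and the all-ones word. By Lemma~\ref{lem:fence}, it fails to be convex if and only if there is a feasible fence from $a$ to $a'$ with $f=0$ on all interior terms. Such a fence avoids the all-ones word. It also avoids the all-zeros word, since $u\in a\cap a'$. Among the remaining words, the only strict containments are $b_0\subset a$, $b_h\subset a'$, and $b_{t-1},b_t\subset e_{t,\ell}$. So the candidate fences are exactly the sequences
$$a,\ b_0,\ e_{1,\ell_1},\ b_1,\ \dots,\ e_{h,\ell_h},\ b_h,\ a'.$$
In such a sequence, $u$ is always active, each $v_t$ is active at three consecutive times, and $s$, $s'$ and each $p_{t,\ell}$ are active at most once. The neuron of a conflicting pair violates the interval condition exactly when both of its occurrences are chosen. A feasible fence therefore exists if and only if one can choose a literal from each clause without conflict. That is, $\{s,s'\}$ is mergeable if and only if the formula is unsatisfiable.
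\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
A convex element is monotone, and by \eqref{eq:union} it extends to a monotone function on $\{0,1\}^n$. Kleitman \cite{Kleitman} proved that there are $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ such functions, which gives the upper bound.

For the lower bound, let $n\ge3$ and $k=\lfloor n/2\rfloor+1$, and let $\C$ consist of $\emptyset$, $[n]$ and all $k$-element sets. Suppose that $f\in R_\C$ is monotone but not convex. The fence of Lemma~\ref{lem:fence} has incomparable ends, so both are $k$-element sets, and $c^2\subsetneq c^1$ forces $c^2=\emptyset$. But the two ends share a neuron, which contradicts feasibility. Hence every monotone element is convex. There are at least $2^{\binom nk}$ of them, and $\binom nk=(1-o(1))\binom{n}{\lfloor n/2\rfloor}$.
\end{proof}

\end{document}
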